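# One Tangent-Space Inclusion Explains Embedded Fixed Points Across Neural Network Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed point of gradient flow in a narrow network reappears in wider networks of the same architecture. Zhang, Saxe and Latham established this for a general layer, covering fully-connected, convolutional and attention units, by verifying four constructions one at a time. We give a simpler proof of their theorem. We show that the four constructions are instances of a single way of adding a unit, which changes neither the map computed by the layer nor enlarges the set of directions in which its output can move. An error vector orthogonal to those directions therefore stays orthogonal to them, and no component of the loss gradient has to be evaluated. The same setup gives a short derivation of the associated invariant manifolds. We also identify one boundary case, for ReLU units, in which the theorem depends on how the derivative at a kink is defined.

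## 1 Introduction

Plateaus in the training loss have long been linked to weights at which a network imitates a smaller one (Fukumizu & Amari, 2000). Zhang, Saxe & Latham (2026), henceforth ZSL, build a theory of saddle-to-saddle learning on this link. Their main theorem (ZSL, Theorem 1) turns a fixed point with $H-1$ units into fixed points with $H$ units in four ways: by splitting a unit, adding a silent unit, adding a rescaled unit, or adding a linear combination of units. Its proof computes the network output four times and evaluates fourteen gradient expressions for the new and modified units.

Do the four constructions succeed for the same reason? If so, can that reason be checked without looking at the loss?

We answer both questions affirmatively. First, we write the fixed-point condition as the orthogonality of an error vector to the tangent space of the layer. Second, we prove one lemma, with no case distinction, saying when a new unit leaves the output unchanged and adds nothing to this space. Third, we obtain each of the four constructions by substitution. The argument uses only the chain rule and linear spans.

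**Related work.** Split and silent units are due to Fukumizu & Amari (2000), and the general theorem is due to ZSL. The orthogonality form of the fixed-point condition is standard (Trager et al., 2020; Levin et al., 2025). The closest viewpoint to ours is that of Zhang, Zhang, Zhang & Bai (2024). They start from embeddings already known to preserve critical points and deduce that the tangent space does not grow. We argue in the opposite direction, and our contribution is the lemma that proves this inclusion directly for all four constructions. Appendix A gives further attributions.

## 2 Network Setup

We work with the model of ZSL,

$$
f(x;\theta)=g_{\rm out}\Big(\sum_{k=1}^H\phi(g_{\rm in}(x);u_k)\,v_k\Big),\qquad \theta_k=(v_k,u_k)\in\mathbb R^{N_v}\times\mathbb R^{N_u}. \tag{1}
$$

The feature $\phi(z;u)$ is a matrix with $N_v$ columns, and a scalar feature counts as a multiple of the identity. The maps $g_{\rm in}$ and $g_{\rm out}$ stand for the rest of the network. We call $z\mapsto\sum_k\phi(z;u_k)v_k$ the *layer map*.

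The feature is *homogeneous* if $\phi(z;\alpha u)=\alpha\phi(z;u)$ for all $\alpha\in\mathbb F$, where $\mathbb F$ is $\mathbb R$ or $\mathbb R_{\ge0}$. It is *linear* if it is linear in $u$.

The training loss is $\mathcal L=\frac1P\sum_{\mu=1}^P\ell(y_\mu,f(x_\mu))$. Stack the $P$ matrices $\phi(g_{\rm in}(x_\mu);u)$ into one tall matrix $\Phi(u)$. Then

$$
\mathcal L=R(\zeta),\qquad \zeta=\sum_k\Phi(u_k)v_k,
$$

where the function $R$ does not depend on the width. We call the list of partial derivatives $\Phi'(u)=(\partial_1\Phi(u),\dots,\partial_{N_u}\Phi(u))$ the *slope* at $u$. By the chain rule, gradient flow is

$$
\dot\theta_k=-G(\theta_k)^\top\nabla R(\zeta),\qquad
G(v,u)=\big[\,\Phi(u)\ \big|\ \partial_1\Phi(u)v\ \big|\cdots\big|\ \partial_{N_u}\Phi(u)v\,\big]. \tag{2}
$$

**Definition 1.** The *tangent space* $\mathcal T(\theta)$ is the span of the columns of all the matrices $G(\theta_k)$.

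Equation (2) then says that

$$
\theta\text{ is a fixed point}\iff \nabla R(\zeta)\perp\mathcal T(\theta). \tag{3}
$$

**Kinks.** Like ZSL, we take the gradient to be the chain-rule expression. To include ReLU, we let $\Phi'$ and $\nabla R$ take assigned values at points of non-differentiability, as in backpropagation. The assignment is arbitrary, with one exception. For homogeneous $\phi$, an assigned slope must be invariant under $u\mapsto\alpha u$ for nonzero $\alpha\in\mathbb F$, and a slope assigned at the origin must be zero. The usual rule $\mathrm{ReLU}'(0)=0$ has both properties, and Section 5 shows that the theorem fails for every other value of $\mathrm{ReLU}'(0)$. For differentiable models this paragraph imposes nothing.

## 3 Loss Landscape: One Construction for All Embedded Fixed Points

In this section we state the theorem of ZSL and the construction to which it reduces.

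**Theorem 1 (Embedded fixed points; ZSL, Theorem 1).** *Let $\theta^*$ be a fixed point of the network (1) with $H-1$ units. Add a unit in any of the following ways, keeping all weights that are not mentioned. The resulting network has the same input-output map and is at a fixed point.*

*(i) For arbitrary $\phi$, any $i<H$ and any $\gamma_v\in\mathbb R$:*
$$u_H=u_i^*,\qquad v_H=\gamma_vv_i^*,\qquad v_i=(1-\gamma_v)v_i^*.$$

*(ii) When $\phi(z;u_{\rm zero})=0$ for all $z$:*
$$u_H=u_{\rm zero},\qquad v_H=0.$$

*(iii) For homogeneous $\phi$, any $i<H$, $\gamma_u\in\mathbb F$ and $\gamma_v\in\mathbb R$:*
$$u_H=\gamma_uu_i^*,\qquad v_H=\gamma_vv_i^*,\qquad v_i=(1-\gamma_u\gamma_v)v_i^*.$$

*(iv) For linear $\phi$ and any real $\gamma_{u_j},\gamma_{v_j}$:*
$$u_H=\sum_{j<H}\gamma_{u_j}u_j^*,\qquad v_H=\sum_{j<H}\gamma_{v_j}v_j^*,\qquad v_i=v_i^*-\gamma_{u_i}\sum_{j<H}\gamma_{v_j}v_j^*\quad(i<H).$$

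In each case the new unit borrows its feature from a set $J$ of old units, and those units share a slope. These two facts are all that the proof needs.

**Lemma 2 (Adding a unit).** *Let $\theta^*$ have $H-1$ units, and let $J\subseteq\{1,\dots,H-1\}$. Suppose that $u_H$, scalars $a_j,\lambda$, and a list of matrices $S=(S_1,\dots,S_{N_u})$ satisfy*

$$
\phi(z;u_H)=\sum_{j\in J}a_j\,\phi(z;u_j^*)\quad\text{for all }z, \tag{4}
$$

$$
\Phi'(u_j^*)=S\quad\text{for all }j\in J,\qquad \Phi'(u_H)=\lambda S. \tag{5}
$$

*Choose any $v_H$ in $W=\operatorname{span}\{v_j^*:j\in J\}$. Form $\theta$ by adding the unit $(v_H,u_H)$ and setting $v_j=v_j^*-a_jv_H$ for $j\in J$. Then the layer map is unchanged and $\mathcal T(\theta)\subseteq\mathcal T(\theta^*)$. In particular, if $\theta^*$ is a fixed point, so is $\theta$.*

Both results are proved in Appendix B. Condition (4) preserves the output, and hence the error vector $\nabla R(\zeta)$. It also prevents new tangent directions from the $v$-weights, while condition (5) prevents new directions from the $u$-weights.

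**Remark 1.** Neither condition involves the targets, the loss $\ell$, or $g_{\rm out}$. The loss enters the proof once, through (3).

Because the layer map is preserved at every $z$, the other layers are unaffected, and the construction can be iterated.

**Corollary 3 (ZSL, Corollary 2).** *Consider a deep network whose layers have the form (1). A fixed point with widths $h_l\ge1$ yields a fixed point with the same input-output map for any widths $H_l\ge h_l$.*

## 4 Invariant Manifold: One Equation for All Units

The matrix $G$ also accounts for the invariant manifolds of ZSL. Fix a gradient flow trajectory and regard $e(t)=\nabla R(\zeta(t))$ as a given function of time. By (2), every unit solves the same equation,

$$
\dot\eta=-G(\eta)^\top e(t). \tag{6}
$$

**Theorem 4 (Invariant manifolds; ZSL, Theorem 3).** *Assume that $\theta_i$ is the only solution of (6) for $t\ge T$ that starts from $\theta_i(T)$. If one of the following relations holds at time $T$, it holds at all later times.*

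*(i) $\theta_i=\theta_j$, for arbitrary $\phi$.*

*(ii) $\theta_i=(0,u_{\rm zero})$, when $\phi(\,\cdot\,;u_{\rm zero})=0$.*

*(iii) $\theta_i=\gamma\theta_j$ with $\gamma\in\mathbb F$, for homogeneous $\phi$.*

*(iv) $\theta_i=\sum_{j\ne i}\gamma_j\theta_j$, for linear $\phi$.*

The proof, in Appendix C, observes that each right-hand side also solves (6). The uniqueness assumption holds by the Picard–Lindelöf theorem whenever $R$ is $C^1$ and $\Phi$ has a locally Lipschitz derivative near the path of $u_i$. ZSL leave uniqueness implicit, and Section 5 shows why some such assumption is needed. Theorem 1 does not use it.

## 5 Implications

We now examine how the conclusions depend on the activation function.

**Effect of a kink on fixed points.** Suppose that $\Phi$ is differentiable at each $u_j^*$, and $R$ at the corresponding $\zeta$. The new unit in Theorem 1 then either sits at a point where $\Phi$ is differentiable or has $v_H=0$, in which case the loss does not depend on $u_H$. The ordinary partial derivatives of the loss therefore vanish. There is one exception: case (iii) with $\gamma_u=0$, $v_H\neq0$, and a kink at the origin.

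In that case the convention matters. Take

$$f(x)=\sum_kv_k\,\mathrm{ReLU}(u_kx),\qquad \mathcal L=\tfrac12\big[(f(1)-1)^2+(f(-1)-1)^2\big].$$

Near $u_1=v_1=1$, the one-unit loss is $\frac12[(u_1v_1-1)^2+1]$, so this point is fixed. Choosing $\gamma_u=0$ and $\gamma_v=1$ adds a unit with $u_2=0$ and $v_2=1$. As a function of $u_2$, the loss is $\frac12(1+u_2^2)$ for $u_2\ge0$ and $\frac12(1+u_2)^2$ for $u_2\le0$. It has no derivative at zero. Setting $\mathrm{ReLU}'(0)=s$ gives the chain-rule value $\partial\mathcal L/\partial u_2=s$, so the theorem requires $s=0$.

**Effect of a kink on invariant manifolds.** Use the same network with $\mathcal L=\frac12(f(1)-1)^2$, and start two units at $(v,u)=(1,0)$. Let one remain there while the other follows $\dot u=(1-uv)v$, $\dot v=(1-uv)u$. This path satisfies (2) at every $t>0$, yet the equal units separate. If the flow equation is imposed only at almost every time, as is usual for ReLU, uniqueness cannot simply be dropped from Theorem 4.

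**Effect of the degree of homogeneity.** Suppose that $\phi$ is differentiable and homogeneous of degree $p$. Quadratic units and linear self-attention have $p=2$. For $u_H=\gamma u_i^*$ with $\gamma>0$, Lemma 2 applies with $J=\{i\}$, $a_i=\gamma^p$ and $\lambda=\gamma^{p-1}$. The analogue of case (iii), with $v_i=(1-\gamma^p\gamma_v)v_i^*$, thus needs no further proof.

## 6 Discussion

The four families of embedded fixed points have a common cause: the added unit offers no first-order change of output that the narrow network could not already make.

**What has been simplified.** One identity replaces the four output computations in Appendix E of ZSL, and one inclusion of spans replaces its fourteen gradient evaluations. The only case-specific work left is to compare slopes of $\phi$. This is immediate in three cases and is a property of homogeneous functions in the fourth. We know of no earlier proof that treats all four cases together.

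**Scope.** Like Theorem 1 itself, the argument is first order. It does not decide whether an embedded fixed point is a saddle or a local minimum. We have also not revisited the timescale-separation results of ZSL, which concern particular two-layer models.

# Appendix

## A Additional Related Work

### A.1 Embedded fixed points

Embeddings of critical points in fully-connected networks were developed further by Fukumizu et al. (2019), Şimşek et al. (2021) and Zhang et al. (2021). Ding et al. (2026) study which split points are minima and which are saddles in smooth two-layer networks. Wu et al. (2025) treat shallow ReLU-like networks using directional stationarity, a different notion from the chain-rule one used here.

The update $v_j=v_j^*-a_jv_H$ appears for linear features in Appendix F.4 of ZSL. Lemma 2 uses it for every case and isolates the slope condition under which it preserves fixed points. The tangent-space argument of Zhang et al. (2024) mentioned in the introduction is in the proof of their Lemma 12.

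### A.2 Invariant manifolds

Invariant sets are often derived from symmetry (Şimşek et al., 2021; Chen et al., 2023; Ziyin, 2023; Zhao et al., 2025). Viewing the units as particles in one time-dependent field, as in (6), is borrowed from mean-field analyses (Chizat & Bach, 2018; Mei et al., 2018). No result from the works in this appendix is used below.

## B Embedded Fixed Points

### B.1 Proof of Lemma 2

*Proof.* By (4), the layer map changes by

$$\Big(\phi(z;u_H)-\sum_{j\in J}a_j\phi(z;u_j^*)\Big)v_H=0.$$

Hence $f$, $\zeta$ and $\nabla R(\zeta)$ are unchanged.

Only the units $k\in J\cup\{H\}$ are new or modified, so it remains to place the columns of their matrices $G(\theta_k)$ in $\mathcal T(\theta^*)$. The columns of $\Phi(u_k)$ are old columns when $k\in J$, and combinations of old columns by (4) when $k=H$. By (5), each remaining column is a multiple of some $S_nv_k$. Since $v_k\in W$, it is a combination of the old columns $S_nv_j^*=\partial_n\Phi(u_j^*)v_j^*$ with $j\in J$.

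Thus $\mathcal T(\theta)\subseteq\mathcal T(\theta^*)$, and the last claim follows from (3). ∎

### B.2 Proof of Theorem 1

*Proof.* Apply Lemma 2 with the stated $u_H$ and $v_H$ and the following choices. In each row, $v_H\in W$, the update $v_j^*-a_jv_H$ is the stated one, and (4) is the assumed property of $\phi$.

| Case | $J$ | $a_j$ | Why (5) holds |
|---|---|---|---|
| (i) | $\{i\}$ | $1$ | $u_H=u_i^*$ |
| (ii) | $\varnothing$ | none | take $S=\Phi'(u_H)$ |
| (iii) | $\{i\}$ | $\gamma_u$ | homogeneity, as shown below |
| (iv) | $\{1,\dots,H-1\}$ | $\gamma_{u_j}$ | a linear map has constant slope |

In (iii) with $\gamma_u\ne0$, differentiating $\Phi(\gamma_uu)=\gamma_u\Phi(u)$ gives $\Phi'(\gamma_uu)=\Phi'(u)$. Assigned slopes obey the same rule, so $\lambda=1$. If $\gamma_u=0$, either the slope at the origin is assigned and $\lambda=0$, or $\Phi$ is differentiable there. In the latter event $\Phi(u)=\lim_{t\downarrow0}\Phi(tu)/t$ is linear, and $\lambda=1$. ∎

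### B.3 Proof of Corollary 3

*Proof.* Each construction preserves the layer map at every $z$. It therefore preserves the loss as a function of the weights in $g_{\rm in}$ and $g_{\rm out}$, and with it their gradients.

If derivatives in $z$ are assigned, the same conclusion holds provided (4) remains true with $\partial_z\phi$ in place of $\phi$. The identity in B.1 then shows that the backpropagated signal is unchanged. This proviso is automatic in case (i), and it holds in cases (ii) and (iii) for ReLU units with $\mathrm{ReLU}'(0)=0$.

Now apply case (i) a total of $H_l-h_l$ times in each layer $l$. ∎

## C Invariant Manifolds

*Proof of Theorem 4.* The right-hand side of each relation solves (6):

- In (i), it is the trajectory of a unit.
- In (ii), it is constant and $G(0,u_{\rm zero})=0$.
- In (iii), $G(\gamma\eta)=\gamma G(\eta)$. For $\gamma\ne0$ this follows from $\Phi(\gamma u)=\gamma\Phi(u)$ and $\Phi'(\gamma u)=\Phi'(u)$. For $\gamma=0$ both sides vanish.
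- In (iv), $G$ is linear, so linear combinations of solutions are solutions.

This solution agrees with $\theta_i$ at time $T$, and hence at all later times by uniqueness. ∎
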